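# Gradient Flow Can Take Exponential Time for Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Delmas and Obozinski (2019) wrote Reduced-Rank Regression (RRR) as the minimization of $\frac12\|XU\|_F^2-\|Y^TXU\|_*$. They proved that gradient methods converge linearly near the optima, and asked whether a global rate holds. We show that the gradient flow of this objective has no polynomial global rate, already in rank one. We construct instances with $p$ variables, polynomial condition number and inverse-polynomial spectral gap. From a standard Gaussian point, with probability $1-O(p^{-1/2})$, the flow keeps an inverse-polynomial error for a time $2^{\Omega(\sqrt p)}$. The bound carries over to gradient descent with sufficiently small steps, and to its proximal version with a sufficiently small group-Lasso penalty. The instances are worst-case, with finely tuned real entries, and the usual step size $1/\|X\|^2$ is not covered.

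## 1 Introduction

Many low-rank problems have no spurious local minima and only strict saddle points. Randomly initialized gradient methods then converge to a global minimum, but this says nothing about the time they need. RRR is a natural test case, since it is an eigenvalue problem with a closed form solution. For a design $X$, responses $Y$ and rank one, the formulation of Dubois et al. (2019) is

$$\min_{u\in\mathbb R^p} f(u):=\tfrac12\|Xu\|^2-\|Y^TXu\|. \tag{RRR}$$

Sparse RRR (SRRR) adds the penalty $\lambda\|u\|_1$. Let $s_1\ge s_2\ge\dots$ be the singular values of $(X^TX)^{-1/2}X^TY$. The local rate of Dubois et al. depends only on the extreme eigenvalues of $X^TX$ and on the gap $1-s_2^2/s_1^2$. By analogy with the power method, one would expect the same quantities to bound the running time from a random start.

We prove in Theorem 8 that, for the gradient flow, they give no polynomial bound. Corollary 9 then excludes any global linear rate with polynomial constants that holds for all small step sizes.

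The difficulty is that $f$ is very rigid. It has a single scalar nonlinearity, and the direction of the solution is a direction of negative curvature at *every* saddle point. Any component along it grows while the trajectory lingers. We therefore make the flow erase its own unstable components. Between suitable pairs of saddles, $\|Y^TXu\|$ briefly drops. The drop excites auxiliary variables, which feed back on the unstable coordinates and cancel them. After two drops, the distance to a reference trajectory is almost squared, so each stay near a saddle can be longer than the previous ones by a constant factor.

Section 2 reviews earlier work and Section 3 defines the instance. Section 4 builds a chain of saddle connections with the erasing property. Section 5 turns the chain into an attracting trajectory and derives the lower bound. Proofs are in the appendices.

## 2 Related Work

Baldi and Hornik (1989) showed that the local minima of RRR are global. In rank one, $f$ is a generalized form of a variational principle for eigenvalues due to Auchmuty (1989). Liu and Xia (2025) proved that gradient descent on it reaches a global minimum almost surely, in line with Lee et al. (2016). That argument gives no bound on the time. The rates of Dubois et al. (2019), like those of Alimisis et al. (2024) for preconditioned eigensolvers, assume a good initial point. Polynomial global rates are known for matrix square roots (Jain et al., 2017), for Gaussian phase retrieval (Chen et al., 2019), and for smooth strict saddle functions when noise is injected (Jin et al., 2017).

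The closest result is that of Du et al. (2017), who built a function on which randomly initialized gradient descent needs exponential time; see also Zuo (2020). We take from them the idea of a chain of saddles with geometrically increasing waiting times. Their function is assembled from splines so that each escape direction is contracted at the earlier saddles, which cannot be arranged for the optimal direction of RRR. They ask which structured problems avoid the slowdown. Other lower bounds rely on large depth (Shamir, 2019) or involve degenerate saddles (Furman et al., 2026).

We use exponential dichotomies (Coppel, 1978). Gluing connecting orbits and closing the gaps with parameters follows the approach of Palmer (1984) and Lin (1990).

## 3 Reformulation and construction

### 3.1 A linear system with one scalar feedback

Let $B\succ0$ be diagonal, $E$ symmetric and $\delta>0$, with $B-\delta E\succ0$. Take $X=(B-\delta E)^{1/2}$ and $Y=X^{-1}B^{1/2}$. Put $x=B^{1/2}u$ and $H=B^{-1/2}EB^{-1/2}$. The gradient flow, accelerated by the factor $1/\delta$, is

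$$\dot u=F(u):=(E-\theta B)u,\qquad \theta:=\frac{1-1/\|x\|}{\delta}. \tag{1}$$

Equivalently, $\dot x=B(H-\theta)x$. The Jacobian is

$$DF(u)=E-\theta B-\frac{Buu^TB}{\delta\|x\|^3}. \tag{2}$$

At an equilibrium, $x$ is an eigenvector of $H$ with eigenvalue $\theta$, and $f=-\frac1{2(1-\delta\theta)}$. The numbers $1/(1-\delta\theta)$ obtained in this way are the $s_i^2$. We call $b_a=B_{aa}$ the *speed* and $\lambda_a=H_{aa}$ the *level* of the coordinate $a$.

### 3.2 Orders of magnitude

All asymptotics refer to an integer $d\to\infty$. We fix a large constant $C_1$, then a much larger $C_2$, and set

$$\chi=d^{-4},\quad R=d^{10},\quad \Gamma=d^{11},\quad \Delta=d^{40},\quad P=d^{C_1},\quad N=P/d^{20},\quad T=P^4,\quad \delta=d^{-C_2}.$$

A bound $d^{O(1)}$ is *polynomial*, and it is *absolute* if its exponent does not depend on $C_1,C_2$. We take $C_1$ so large that every absolute bound below is at most $N/d^2$. A quantity is

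- *tame* if it is at most $e^{O(N/d)}$;
- *negligible* if it is at most $e^{-\Omega(N)}$;
- *moderate* if it is at most $e^{O(P^3)}$.

With $\varphi_l(\psi)=\psi-l(1+\psi^2)$, define

$$I_+=\int_{\sqrt2+1}^{2+\sqrt3}\varphi_{1/4},\qquad I_-=\int_{2-\sqrt3}^{\sqrt2-1}\varphi_{1/4},\qquad \omega=\frac{I_++I_-}2,$$

$$m_*=\max_{1\le\psi\le2+\sqrt3}\Big[\int_\psi^{2+\sqrt3}\varphi_{1/4}+d^7\int_{\sqrt2-1}^{\psi}\varphi_{1/\sqrt8}\Big]-\omega .$$

Finally, let $K=e^{Pm_*}=e^{\Theta(d^7P)}$ and $g=e^{N/d}$.

### 3.3 The instance

For $1\le j\le d$, let $\Delta_j=\Delta(1+j/d^3)$ if $j$ is odd, and $\Delta_j=d\Delta(1+j/d^3)$ if $j$ is even. Let $b_j=(\Delta_j/\Delta)^5$ and $\kappa_j=(\Delta_j/\chi)^2$. The coordinates are the following.

| Coordinate | Level | Speed |
|---|---|---|
| $o$ (the first coordinate) | $-1/\delta$ | $b_o=T^{-2}$ |
| $y_1$ | $1$ | $d^{40}$ |
| $y_j$, $2\le j\le d+1$ | $2j-1$ | $d^8$ |
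| $w_j$, $j\le d$ | $2j$ | $b_j$ |
| $z_j$, $j\le d$ | $2j$ | $b_j/\kappa_j$ |
| $v_{j,a}$, $j\le d$ | $-\Delta_j/4$ | $Pb_j$ |
| $q_{j,a}$, $j\le d$ | $-\Delta_j/\sqrt8$ | $d^7Pb_j$ |

The coordinates $y,w,z$ are the *main* ones, and $\bar\zeta$ is the main part of a vector $\zeta$. The main coordinates other than $y_1$ are *wired*, and the index $a$ in the table ranges over them. The pair $(v_{j,a},q_{j,a})$ is an *amplifier of index $j$*. Thus $p=6d^2+3d+2$. All speeds except $b_o$ are at least $b_*:=d^{-88}$.

We group the coordinates into *cells*: $\{o,y_1\}$, the singletons $\{y_j\}$ for $j\ge2$, and the *blocks* $\{w_j,z_j\}$. Amplifier $(j,a)$ joins the cell of $a$. All cells but the first are called wired. The *targets of stage $j$* are the cells of the $y_i$ with $i\ge2$ and the blocks $i\not\equiv j$. Congruences are modulo 2.

The off-diagonal entries are

$$H_{o,y_1}=e^{-2d},\qquad H_{w_j,z_j}=\chi,\qquad E_{v_{j,a},q_{j,a}}=e^{-\omega P},\qquad E_{v_{j,a},a}=\varepsilon_{j,a},$$

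together with the following ones. If $a$ lies in a target of stage $j$, we take

$$\varepsilon_{j,a}=(g/K)^{1/2},\qquad E_{q_{j,a},a'}=\varepsilon_{j,a}\,G^j_{a'a}/g$$

for every main coordinate $a'$ of the same cell, with parameters $|G^j_{a'a}|\le g$. On the other cells, $\varepsilon_{j,a}=K^{-5}$ and $G^j=0$. An exponentially small correction to $E$ is added in Section 5.2.

## 4 Global structure of the flow

### 4.1 A chain of saddle points

So far $E$ is block diagonal over the cells, and changing the sign of a cell is a symmetry. A cell is *passive* along a trajectory if it vanishes there, and *active* otherwise. In a passive cell, the linearized equation decouples and reads $\dot\zeta=(E-\theta B)\zeta$. In formulas, $y,w,z$ denote coordinates of $x$.

**Lemma 1.** *There are absolute bounds $1/\gamma$ and $t_*\ge2$ such that the following holds for every $G$. There are equilibria $S_j^0$ and $S_j^\pm$, with $x$ close to $e_{y_j}$ and $(e_{z_j}\pm e_{w_j})/\sqrt2$ respectively. They are joined by trajectories called* links: *the* start, *from $x=4e_o$ at time $0$ to $S_1^0$; the* entries *$S_j^0\to S_j^-$; the* pulses *$S_j^-\to S_j^+$; and the* exits *$S_j^+\to S_{j+1}^0$.*

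*(a) Only the cells of its end points are active on a link. For $|t|\ge t_*$, it is within $e^{-d-\gamma(|t|-t_*)}$ of an end point.*

*(b) On entries and exits, $\theta$ stays within $o(1)$ of the interval between its end values.*

*(c) On pulse $j$, let $\psi=-\sqrt{\kappa_j}\,w_j/z_j$, with $\psi(0)=1$. The pulse depends continuously on $G$. It crosses the range $|\psi|\le20d$ once, and there*

$$\theta=-\frac{\Delta_j\psi}{1+\psi^2}+O(d),\qquad \dot\psi=-\big(1+O(1/\Delta)\big)\frac{b_j\Delta_j}{1+\psi^2}.$$

*At all other times $\theta\ge-\Delta/8$.*

*(d) At these equilibria, $DF$ has one eigenvalue $b_a(\lambda_a-\theta+o(1))$ for each passive wired coordinate $a$. At $S_j^\pm$ it also has the eigenvalue $\mp(4+o(1))\chi b_j/\kappa_j$. These* slow *eigenvalues have modulus in $[2\gamma,R/2]$. All others are below $-3\Gamma$.*

Thus a pulse raises the level by only $2\chi$, while $\theta$ drops on the way to about $-\Delta_j/2$. The part $|t|\le t_*$ of a link is its *event*.

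### 4.2 Selective one-way amplifiers

Let $\Phi_i(t,r)$, for $r\le t$, be the $2\times2$ propagator of $E-\theta B$ restricted to an amplifier of index $i$. Its entries are nonnegative.

**Lemma 2.** *Along every link, $\|\Phi_i(t,r)\|\le K^{-10}e^{-P(t-r)}$ when $t-r\ge1$. Moreover $\|\Phi_i\|\le K^{o(1)}$, except on pulses $j\equiv i$, where*

$$\Phi_i(t,r)=K\big[\mathbf 1_{i=j}\,\mathrm{out}_j(t)\,\mathrm{in}_j(r)\,e_qe_v^T+\text{negligible}\big].$$

*The functions $\mathrm{in}_j$ and $\mathrm{out}_j$ are nonnegative. They are supported on intervals of length $O(d^{-10}/\Delta)$, in $(-1,0)$ and $(0,1)$ respectively. Furthermore $\int\mathrm{in}_j=1$ and $|\log\int\mathrm{out}_j|\le N/d^2$.*

An amplifier of index $j$ therefore reads a coordinate early in pulse $j$ and writes the result back later in the same pulse. Let $M(t)$ be the restriction of $E-\theta B$ to the main coordinates of a cell.

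**Lemma 3.** *Let $\xi$ be pulse $j$. On its event, let $\dot\zeta=DF(\xi)\zeta+k$ in one cell, where $\|\zeta(-t_*)\|\le1$, $k$ has only main coordinates, and $\int\|k\|\le1$.*

*(a) The quantities $\bar\zeta$, $d\theta[\zeta]$ and $\zeta(t_*)$ are tame.*

*(b) In a passive wired cell, the amplifier part of $\zeta(t_*)$ is negligible, and*

$$\dot{\bar\zeta}=M\bar\zeta+k+\mathrm{out}_j(t)\,G^j\!\int\mathrm{in}_j\,\bar\zeta+\text{negligible}.$$

*(c) Let $|\phi(t)|\le1$. Then (a) remains true if we add to $k$ the term $\phi B\xi$ in the active cell. It also remains true if, in a passive cell, we add $\phi B\ell$, where $\ell$ is an unforced solution in that cell with $\|\ell(-t_*)\|\le1$.*

### 4.3 Erasing the unstable directions

A solution of the linearized equation along a link is *slow* if it is $O(e^{R|t|})$ as $t\to-\infty$. It is *fast* if it is $O(e^{-2\Gamma t})$ as $t\to+\infty$.

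**Proposition 4.** *There is a choice of $G$ such that, along every pulse $j$, every slow solution contained in a target of stage $j$ is fast.*

We fix this $G$ from now on.

## 5 Local analysis around the chain

### 5.1 An approximate trajectory and test solutions

We concatenate the links up to $S_d^-$, leaving a *wait* between consecutive events. The waits before pulse 1 have length $T_0=T$. Those between pulses $j$ and $j+1$ have length

$$T_j=(6/5)^jT.$$

In the middle of each wait, we interpolate smoothly between the two links over a unit *gluing interval*. The resulting curve $\xi$ satisfies $\|\dot\xi-F(\xi)\|\le e^{-\gamma T/3}$. Let $t_j$ be the centre of pulse $j$, and translate $\mathrm{in}_j$ and $\mathrm{out}_j$ accordingly. Let $\tau_j$ be the end of the gluing interval that precedes pulse $j$.

For odd $j\le d-2$, *cycle $j$* is the interval $[\tau_j,\tau_{j+2}]$. To each wired coordinate $a$ outside block $j$, we attach a *test solution* $\ell$ of $\dot\ell=DF(\xi)\ell$ in the cell of $a$, and a continuous weight $W$. The weight equals 1 on the event of pulse $j$, and $\dot W/W=-2R$ before it.

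**Type 1: the cell is a target of stage $j$.** Let $\ell$ be the slow solution of pulse $j$ with $\bar\ell(t_j-t_*)=e_a$, restricted to $[\tau_j,t_j+T_j/3]$. After the event, $\dot W/W=-\Gamma$.

**Type 2: the cell is a block of the parity of $j$.** Between the events of pulses $j$ and $j+1$, Fact 10 in Appendix A gives a solution that stays close to the axis of $a$. We normalize its $a$-coordinate to 1 at $t_j+t_*$, and take this coordinate as $W$ on that interval. Then

$$\dot W/W=b_a(\lambda_a-\theta+o(1)). \tag{3}$$

By Lemma 3(b) with $G^j=0$, the slow solutions of pulse $j$ in this cell form, at time $t_j+t_*$, a graph of negligible slope over the main coordinates. Adding a rapidly decaying solution of norm $o(1)$ puts our solution in this graph. The sum, extended to $[\tau_j,t_{j+1}+T_j/3]$, is $\ell$. The weight is constant on the event of pulse $j+1$, and $\dot W/W=-\Gamma$ afterwards.

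In both cases, $\|\ell\|/W$ is tame outside the pulse events and moderate inside, and $\|\bar\ell\|/W$ is always tame. For type 1, this follows from Lemma 3 and Proposition 4. For type 2, the cell is a target of stage $j+1$. When the event of that pulse begins, $\ell$ is a slow solution up to a relative error $e^{-PT_j/4}$, so Proposition 4 applies again.

### 5.2 An exact trajectory that squares errors

**Theorem 5.** *There is a symmetric perturbation of $E$, of norm at most $e^{-\gamma T/5}$, for which the following holds. The solution $u$ of (1) started at $x=4e_o$ satisfies $\|u-\xi\|\le e^{-\gamma T/5}$. For every test solution $\ell$, there are functions $\tilde\ell$ and $\nu$, with $\nu$ scalar, such that*

$$\dot{\tilde\ell}=DF(u)\tilde\ell+\nu F(u),\qquad \|\tilde\ell-\ell\|+|\nu|\le e^{-\gamma T/5}\,W.$$

We keep this perturbed matrix and this trajectory $u$. Let $D_j=\Gamma T_j/4$.

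**Lemma 6.** *For each cycle $j$, a trajectory that comes within $e^{-D_j}$ of $u(\tau_j)$ follows $u$ within $e^{-D_j/2}$ throughout the cycle. It then comes within $e^{-D_{j+2}}$ of $u(\tau_{j+2})$.*

**Lemma 7.** *Every trajectory with $x_o(0)\ge8$ and initial norm at most $2^dd^{O(1)}$ comes within $e^{-D_1}$ of $u(\tau_1)$ after a polynomial time.*

### 5.3 The exponential lower bound

**Theorem 8.** *There is a constant $C$ such that, for every large enough $d$ and $p=6d^2+3d+2$, there are $X,Y\in\mathbb R^{p,p}$ with*

$$d^{-C}I\preceq X^TX\preceq I,\qquad d^{-C}\le s_1^2\le1,\qquad s_2^2\le(1-d^{-C})s_1^2,$$

*and with the following property. Every solution of $\dot u=-\nabla f(u)$ with $|u_1(0)|\ge1/d$ and $\|u(0)\|\le2^d$ satisfies*

$$f(u(t))-\min f\ \ge\ d^{-C}\qquad\text{for all }0\le t\le(6/5)^d .$$

*For $d^C\le t\le(6/5)^d$, the cosine between $Xu(t)$ and $Xu^*$ has modulus at most $e^{-d}$, where $u^*$ is a minimizer. A standard Gaussian $u(0)$ meets the two conditions with probability at least $1-1/d$.*

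**Corollary 9.** *For each of these instances, there are $h_0,\lambda_0>0$ with the following property. Run proximal gradient descent on $f+\lambda\|\cdot\|_1$, with $0\le\lambda\le\lambda_0$ and a constant step $h\le h_0$, from any initial point as in Theorem 8. Then the optimality gap is at least $d^{-C}/2$ during the first $(6/5)^d/h$ iterations.*

In particular, a bound $A(1-\rho h)^n$ on the gap after $n$ iterations from a Gaussian start cannot hold for all small $h$ with $\log A$ and $1/\rho$ polynomial in $d$. We make no claim on the size of $h_0$ and $\lambda_0$.

## Conclusion

Rank-one RRR has a closed form solution, a benign landscape and a polynomial local rate. Its gradient flow can nevertheless need exponential time from most initial points. A polynomial global guarantee must therefore use something more, such as noise, assumptions on the data, a different initialization scheme, or a step size bounded away from zero. Whether gradient descent with step $1/\|X\|^2$ can be exponentially slow remains open, and so does the behavior on randomly perturbed data.

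## A Standard tools

**Roughness of dichotomies** (Coppel, 1978, Lecture 4). Consider $\dot\zeta=(\mathrm{diag}(M_1,M_2)+Z)\zeta$ on an interval, with symmetric blocks $M_1(t)\succeq\mu(t)+\alpha$ and $M_2(t)\preceq\mu(t)-\alpha$, and with $\sup\|Z\|=o(\alpha)$. The solutions split into two subspaces, which are graphs of slope $O(\sup\|Z\|/\alpha)$ over the two blocks. Relative to $\exp\int\mu$, the first decays backward and the second forward, at rate at least $\alpha/2$. On a half-line, the subspace that decays towards infinity is unique and depends continuously on the coefficients.

**Fact 10.** *Consider a passive wired cell, on an interval where $0\le\theta\le3d$ and $\theta$ is at distance at least $1/2$ from the level of its main coordinates. Its solutions split into a subspace decaying at rate at least $P$, and one line for each main coordinate $a$. This line stays within $o(1)$ of the axis of $a$ and grows at the rate $b_a(\lambda_a-\theta+o(1))$.*

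*Proof.* Roughness separates the amplifiers, whose couplings are negligible. It also separates $w_j$ from $z_j$, with slope $O(\chi/\sqrt{\kappa_j})$. Since $E_{w_jz_j}=\chi b_j/\sqrt{\kappa_j}$, the rates change by $O(\chi^2b_j/\kappa_j)$. ∎

**Newton's lemma.** Let $\mathcal N$ be a $C^1$ map between Banach spaces and let $L\ge1$. Suppose that $D\mathcal N(0)$ has a right inverse $\mathcal R$ of norm at most $L$, that $D\mathcal N$ is $L$-Lipschitz on the ball of radius $1/L$, and that $\|\mathcal N(0)\|\le1/(4L^3)$. Then $\mathcal N$ has a zero of norm at most $2L\|\mathcal N(0)\|$. Indeed, $k\mapsto k-\mathcal N(\mathcal Rk)$ is a contraction of the ball of radius $2\|\mathcal N(0)\|$.

## B Proof of Lemma 1

### B.1 Equilibria

The equilibria come from the eigenvectors of $H$ whose eigenvalues are $2j-1$ and $2j\pm\chi$, up to $O(e^{-d})$. For passive wired cells, (d) is Fact 10, and for $\{o,y_1\}$ it is immediate.

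In the active cell, the rank-one term of (2) gives an eigenvalue below $-P$, and so does each non-main coordinate. In a block, one eigenvalue remains. Up to an error that vanishes with $\delta$, it is the value of $E-\theta B$ on the main direction orthogonal to $Bu$. This value is $\mp4\chi b_j/(1+\kappa_j)$.

### B.2 Reduction to the main coordinates

Consider a trajectory leaving one of these equilibria. We work for as long as its amplifier coordinates are below $K^{-1/4}$. The equation of $x_o$ keeps $|x_o|\le e^{-2d}$. From (1),

$$\delta\dot\theta=\frac{\bar x^TB\bar x}{\|x\|^3}(\hat\theta-\theta)+O(e^{-d}),\qquad \hat\theta:=\frac{\bar x^TBH\bar x}{\bar x^TB\bar x}.$$

Both $\hat\theta$ and its time derivative have absolute bounds. Hence $\theta\simeq\hat\theta$, where $\simeq$ means equality up to $\delta$ times an absolute bound. Likewise $\|x\|\simeq1$. The energy

$$\mathcal E:=(f+\tfrac12)/\delta=\tfrac12\big(\delta\theta^2\|x\|^2-x^THx\big)\simeq-\tfrac12\bar x^TH\bar x$$

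satisfies $\dot{\mathcal E}=-\|F\|^2$.

We derive (b) and (c) below under the standing bound on the amplifiers. The upper bounds of Lemma 2 use only (b) and (c) up to the current time. They give amplifier coordinates at most $K^{-1/2+o(1)}$, because the amplifiers of index $i\equiv j$ in block $j$ have $\varepsilon=K^{-5}$. So the standing bound never fails.

### B.3 Entries and exits

Write $b=b_j$, $b_z=b/\kappa_j$ and $D=b_yy^2+bw^2+b_zz^2$, and note that $b_y\ge d^2b$. Let $\sigma=1$ for an entry and $\sigma=-1$ for an exit. Then

$$\hat\theta=2j+\frac{-\sigma b_yy^2+\chi(b+b_z)wz}{D}.$$

While $|z|\le0.8$ we have $D\ge b/3$, which gives (b). Moreover,

$$\sigma Dz\dot z/b_z\simeq b_yy^2(z^2+\sigma\chi wz)+\sigma\chi b\,wz(w^2-z^2). \tag{4}$$

Suppose that $\mathcal E\ge\mathcal E(S_j^-)$ if $\sigma=1$, or that $\mathcal E\le\mathcal E(S_j^+)$ if $\sigma=-1$. Then $y^2\ge\chi(1+2\sigma wz-o(1))$. At $|z|=0.8$ this gives $y^2\ge\chi/50$, so (4) is positive.

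For the exit, take a branch of the unstable manifold of $S_j^+$ within block $j$ and the cell of $y_{j+1}$. By (4), it keeps $|z|<0.8$. It converges to $\pm S_{j+1}^0$, the only equilibria of lower energy in these cells.

For the entry, the unstable manifold of $S_j^0$ within its cell and block $j$ has dimension two. Take on it a small circle around $S_j^0$, invariant under the sign change of the block. Stop a trajectory from this circle when $|z|=0.8$ or $\mathcal E=\mathcal E(S_j^-)$. Both conditions are crossed transversally, so the stopping point is continuous.

The component of $x$ along the eigenvector of $S_j^+$ is nonzero at the stopping point. This is clear when $|z|=0.8$. In the other case, it holds because $\pm S_j^-$ are the only minimizers of $\mathcal E$ in the hyperplane where this component vanishes. The component is odd under the symmetry and the circle is connected, so some trajectory never stops. That trajectory converges to $\pm S_j^-$. All signs can be fixed by symmetry.

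### B.4 Pulses

Take the branch of the unstable manifold of $S_j^-$, within block $j$, that has a positive component along $S_j^+$. As above, this component stays positive, so the branch converges to $S_j^+$. For $\varrho=w/z$, substituting $\hat\theta$ in (1) gives

$$\theta\simeq2j+\frac{\chi(\kappa_j+1)\varrho}{1+\kappa_j\varrho^2},\qquad \dot\varrho\simeq\frac{\chi b_j(1-\varrho^4)}{1+\kappa_j\varrho^2}.$$

Hence $|\varrho|\le1+o(1)$. The formulas in (c) follow from $\psi=-\sqrt{\kappa_j}\varrho$ and $\Delta_j=\chi\sqrt{\kappa_j}$. Continuity in $G$ is that of a one-dimensional unstable manifold.

### B.5 Duration

In the active cells, the eigenvalues of the main part of $H$ are $2\chi$-separated. So, in the variables $(\bar x/\|\bar x\|,\theta)$, the distance to the nearest equilibrium is at most an absolute bound times $\|F\|+e^{-d}$. In these variables, the second derivatives of $\mathcal E$ have absolute bounds. No critical value of the active cells lies strictly between the two end values of a link. Therefore

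$$-\dot{\mathcal E}\ \ge\ \gamma'\,\mathrm{dist}(\mathcal E,\text{end values})-e^{-d},$$

with $1/\gamma'$ absolute. Outside an interval of absolute length, $\mathcal E$ is thus within $e^{-d/2}$ of an end value. There, $\int\|F\|^2\le e^{-d/2}$ on every unit interval, so the link is within $e^{-d/6}$ of the end point. Hyperbolicity, from (d), then gives (a).

### B.6 The start

Let $\beta=d^{40}$ and $k_o=b_o/\delta$. The equations are

$$\dot x_o=-k_o(2-1/\|x\|)x_o+b_oe^{-2d}y,\qquad \dot y=\beta\big((1-\theta)y+e^{-2d}x_o\big).$$

The value $\theta=1$ is first reached at a time $t'\asymp1/k_o$, with $x_o(t')=1+o(1)$. Since $\theta\le1/\delta$, we have $y(t')\ge e^{-3d}$. Afterwards $\theta\le1+e^{-d}$, because $x^T\dot x<0$ at that value. Also $(\log y)'\ge\beta(1-\theta)$ and $y\le2$. Hence

$$\int_{t'}^{t_*}|1-\theta|\le5d/\beta. \tag{5}$$

The norm $\|x\|$ decreases at rate $O(k_o)$. Reaching $0.9$ would contribute $\Omega(1/b_o)$ to (5), so it does not happen. Thus $x_o$ decays at a rate of order $k_o$. At the time $t''=4d/k_o$, the trajectory is within $e^{-d}$ of $S_1^0$, and (a) follows. By (5), the linearized propagator on this event is tame. ∎

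## C Proof of Lemma 2

When $\theta\ge-\Delta/8$, the generator of $\Phi_i$ is at most $-P\Delta/9$. Together with (5), this settles all links but the pulses. The range $|\psi|\le20d$ lasts $O(d^3/\Delta)$, so the first claim will follow from the others.

Expand $\Phi_i$ in powers of the off-diagonal entry $e^{-\omega P}$. This writes it as a sum of integrals over paths that switch between $v$ and $q$. A path contributes $e^{P\cdot\text{weight}}$, and each switch lowers its weight by $\omega$. For $t-r\le1$, the paths with $n$ switches have total volume at most $1/n!$. Time spent outside $|\psi|\le20d$ only lowers the weight.

Put $\vartheta=\Delta_i/\Delta_j$. By Lemma 1(c), up to a total error $O(d^{-24})$, a path collects $\vartheta^5\varphi_{\vartheta/4}\,|d\psi|$ while in $v$, and $d^7\vartheta^5\varphi_{\vartheta/\sqrt8}\,|d\psi|$ while in $q$. We have $\int(\varphi_l)_+=(1-4l^2)_+^{3/2}/(6l^2)$. So a path collects $O(1)$ in $v$, and in $q$ at most

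$$Q\,\big(1-(1-\vartheta^2)^2\big)_+^{3/2},\qquad Q:=d^7\sqrt2/3.$$

If $i\not\equiv j$, then $\vartheta$ is close to $d$ or $1/d$, and this is $o(Q)$. If $i\equiv j$ and $i\ne j$, then $|\vartheta-1|\ge1/(2d^3)$, and this is $Q-\Omega(d)$.

Let $i=j$. The substitution $\psi\to1/\psi$ shows that $I_-<I_+$. The rate of $q$ is positive only on $J=(\sqrt2-1,\sqrt2+1)$, where any path collects at most $Q+o(1)$. Before $J$, a path collects at most $I_+$, and after $J$ at most $I_-$, in both cases only while in $v$. Hence paths with no switch, with two or more switches, or with a single switch from $q$ to $v$ have weight at most $Q+o(1)$.

Paths with a single switch from $v$ to $q$ reach $m_*=Q+(I_+-I_-)/2+o(1)$. To come within $o(1)$ of this value, a path must switch at $\psi=\sqrt2+1+o(1)$. The weight has nondegenerate maxima in the starting point, at $2+\sqrt3$, and in the end point, at $\sqrt2-1$.

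Keep the paths that start and end within $d^{-10}$ of these two points and switch before time 0. Every other path loses $\Omega(d^{-20})$, so together they contribute $Ke^{-\Omega(N)}$. The kept paths are in $q$ at time 0, so their contribution is a product of a function of $r$ and a function of $t$. We write it as $K\,\mathrm{out}_j(t)\,\mathrm{in}_j(r)$ with $\int\mathrm{in}_j=1$. Its integral is $Ke^{O(Pd^{-24})}$ up to polynomial factors; for the lower bound, restrict to a polynomially small neighborhood of the best path. ∎

## D Proofs of Lemma 3 and Proposition 4

**Lemma 3.** The main coordinates alone have a tame propagator. This also settles the cell $\{o,y_1\}$, since $o$ is strongly damped.

In a passive wired cell, solve for the amplifiers by variation of constants and substitute in the main equations. Their initial values exert a negligible force, because $\|\Phi_i(t,-t_*)\|\le1$. We have $\varepsilon^2K\le g$, with equality in targets. By Lemma 2, the remaining force is $\mathrm{out}_jG^j\int\mathrm{in}_j\bar\zeta$ plus a negligible multiple of $\sup\|\bar\zeta\|$. The first term acts only once, since $\mathrm{in}_j$ precedes $\mathrm{out}_j$. So $\bar\zeta$ is tame. The first claim of Lemma 2 bounds the amplifiers at $t_*$. This proves (a) and (b) in these cells.

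For the forcing $\phi B\ell$, each amplifier part of $\ell$ is bounded entrywise by

$$\Phi_i(t,-t_*)\mathbf 1+\text{tame}\cdot\varepsilon\int_{-t_*}^t\Phi_i(t,r)\mathbf 1\,dr .$$

Since $\Phi_i\ge0$ and $\Phi_i(t,r')\Phi_i(r',r)=\Phi_i(t,r)$, the direct response of the amplifier to $\phi B\ell$ obeys the same bound up to a polynomial factor. It therefore exerts a tame force on the main coordinates.

In the active cell, the rank-one term of (2) is negative semidefinite, so the main coordinates still have a tame forward propagator. An amplifier of index $i\equiv j$ has gain at most $K^{1+o(1)}$. Its couplings in (2) to all other coordinates, and its part of $B\xi$, are at most $K^{-3}$. For $i\not\equiv j$, the two bounds are $K^{o(1)}$ and $K^{-1/3}$. In both cases the product is negligible, and the same elimination gives (a) and (c). ∎

**Proposition 4.** Fix a passive wired cell at pulse $j$, and let $\Psi$ be the propagator of $M$. Define

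$$\mathsf O=\int\Psi(t_*,t)\,\mathrm{out}_j(t)\,dt,\qquad \mathsf I=\int\mathrm{in}_j(r)\,\Psi(r,-t_*)\,dr. \tag{6}$$

Since $\|M\|=O(d^9\Delta)$, the propagator across either support is $I+o(1)$. Hence $\mathsf O$ and $\mathsf I$ have inverses of norm $e^{O(N/d^2)}$.

By roughness, the slow solutions form at $-t_*$ a graph over the main coordinates, and the fast solutions form at $t_*$ a graph over the amplifiers. Both slopes are $o(1)$. By Lemma 3(b), the required property of a target is an equation

$$\Psi(t_*,-t_*)+\mathsf O\,G^j\,\mathsf I+Z=0,$$

where $Z$ is negligible. All terms depend continuously on the whole family $G$. The map $G^j\mapsto-\mathsf O^{-1}(\Psi(t_*,-t_*)+Z)\mathsf I^{-1}$, applied to all stages and targets at once, has entries $e^{O(N/d^2)}\le g$. Brouwer's theorem gives a fixed point. ∎

## E Proof of Theorem 5

### E.1 Two transversality properties

**Fact 11.** *In the active cells of an entry or an exit, every vector is the sum of the value of a slow solution and the value of a fast solution. In the active cell of a pulse, every vector at time $t_*$ is the sum of a multiple of $\dot\xi(t_*)$ and the value of a fast solution. Both decompositions have tame norms.*

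*Proof.* We work in the active cells, at times where $\theta\ge-\Delta/8$. Let $\Pi(t)$ project orthogonally onto the main directions orthogonal to $B\bar\xi$. Put $\mathcal Q(\zeta)=\|\Pi\zeta\|^2-\|\zeta-\Pi\zeta\|^2$.

The norms of $\dot\Pi$ and $\Pi\,DF\,\Pi$ have absolute bounds, and the compression of $DF$ to $\ker\Pi$ is at most $-P$. Since $DF$ is symmetric, its cross terms cancel in $\dot{\mathcal Q}$. So there is an absolute $\Gamma_1>R$ such that, along solutions,

$$\dot{\mathcal Q}+2\Gamma_1\mathcal Q\ge\|\zeta\|^2.$$

On an entry or an exit, integration from $-\infty$ gives $\mathcal Q\ge\|\zeta\|^2/d^{O(1)}$ on the slow solutions, which have dimension two. Integration from $+\infty$ gives $\mathcal Q\le0$ on the solutions decaying at rate $P/2$, which have codimension two. This proves the first claim.

On a pulse, when $\psi=0$, the vector $B\bar\xi$ is parallel to $e_z$ and $\dot\xi\simeq\chi\sqrt{b_j}\,e_w$. So $1/\mathcal Q(\dot\xi(t_*))$ is positive and tame. The fast solutions have codimension one and satisfy $\mathcal Q\le0$. ∎

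### E.2 Linear equations with artificial controls

The *reference problem* has weight $W=1$ and reads

$$\dot\zeta=DF(\xi)\zeta+k+\sum_j\mathrm{out}_j\,m_j+\xi_o^\circ\,c,\qquad\zeta(0)=0.$$

Here $\xi_o^\circ$ equals $\xi_o$ before the first gluing interval and vanishes afterwards. The vector $c$ has only wired coordinates. The *test problem* of $\ell$, posed on its interval and with its weight, reads

$$\dot\zeta=DF(\xi)\zeta+k+\sum_j\mathrm{out}_j\,m_j+\nu F(\xi).$$

In both problems, $m_j$ has only wired coordinates outside block $j$. For type 2, the control at the first pulse must also vanish in the cell of $\ell$. We measure $\zeta,k,\nu$ in the supremum norm after division by $W$, and $m_j$ relative to $W(t_j)$.

Call $k$ *regular* if two conditions hold. Outside the pulse events, $\|k\|\le W$. Inside them, $k=k'+\phi_1B\xi+\phi_2B\ell$, where $k'$ has only main coordinates, $\|k'\|\le W$, $|\phi_1|\le W$ and $|\phi_2|\le1$. The last term is absent in the reference problem.

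**Lemma 12.** *Each problem has a solution, controls included, that is linear in $k$ with moderate norm. It has the following properties.*

*(a) If $k$ is regular, then the $m_j$, the function $d\theta[\zeta]$, and $\zeta$ outside the pulse events have tame norms.*

*(b) In the reference problem, if $k$ vanishes before the first gluing interval, then $\|c\|\le e^{-\gamma T/6}\|k\|$.*

*(c) In a test problem, if $k$ is supported in the pulse events and lies in the active cell, then $\|m_j\|\le e^{-\gamma T/6}\|k\|$.*

*Proof.* **The cell of a type 2 solution.** This cell is decoupled, and we treat it separately. Between the two pulses, we compare the rates of Fact 10 with (3). Two distinct wired coordinates either have speeds in ratio $1+O(d^{-2})$ and levels at least 2 apart, or have speeds in ratio at least $d^3/2$. Passive levels are at distance between $1/2$ and $3d$ from $\theta$. Hence:

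> (∗) Along an entry or an exit between the two pulses, the rate of any other passive wired coordinate differs from (3) by at least $b_*/4$, with constant sign.

Integrate each line of the cell in the direction in which it does not grow relative to $W$, and the amplifiers forward. The line of $\ell$ costs only a factor $O(T_j)$, which is tame. At the first pulse, the slow and fast solutions of the cell are complementary, so they absorb any mismatch. At the second pulse we use $m_{j+1}$, as described below.

**Reduction to single links.** For all other cells and problems, the eigenvalues of $DF$ at the equilibria stay at distance at least $2\gamma$ from $\dot W/W$, after decreasing $\gamma$. This follows from Lemma 1(d) and (∗), since $\chi b_j/\kappa_j=o(b_*)$. Roughness gives dichotomies relative to $W$ on both tails of each link.

Split $k$ at the beginnings of the gluing intervals, and assign each piece to its link. Solve on the two tails with the dichotomies, so that the solution decays beyond the support of the piece. Continue the left solution through the event. This leaves a mismatch at $t_*$. It is moderate, and it is tame for regular $k$ by Lemma 3. We remove it with controls and with solutions that decay forward or backward relative to $W$.

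**Pulses.** In a passive wired cell, the control contributes $\mathsf Om_j$ up to a negligible multiple of $m_j$, by Lemma 3(b) and (6). Together with the fast solutions, this spans the cell with tame constants. The cell $\{o,y_1\}$ decays forward. In the reference problem, so does the active cell. In a test problem, the active cell is handled by Fact 11, since $\nu$ contributes $(\int\nu)\dot\xi$.

**Entries and exits.** By Fact 10 and (∗), each passive line decays in one direction along the whole link, and the other passive directions decay forward. For the active cells there are two cases.

- For exits with $W=1$, and whenever (3) is positive, all their eigenvalues at the final equilibrium are below $\dot W/W$. Everything decays forward.
- For entries with $W=1$, and whenever (3) is negative, their two slow eigenvalues at the initial equilibrium are above $\dot W/W$. The slow solutions decay backward, and Fact 11 applies.

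**The start.** The active cell decays forward. By B.6, the control contributes at time $t''$, to a wired coordinate $a$, the amount

$$c_a\int_0^{t''}\xi_o(t)\exp\Big(\int_t^{t''}b_a(\lambda_a-\theta)\Big)dt+o\Big(\|c\|\int_0^{t''}\xi_o\Big).$$

By (5), the exponent is at most $o(1)$, and it is $o(1)$ for $t\ge t'$. So this map has a polynomially bounded inverse. The amplifier part is negligible. After $t''$ the control is $O(e^{-d})\|c\|$, and the dichotomy, whose constants are polynomial, already holds. So the control and the fast solutions span the wired cells.

**Assembly.** Cut each local solution off three quarters of the way through the adjacent waits, and add the results. The cutoffs, and the difference between $\xi$ and the links, leave a residual of norm at most $e^{-\gamma T/5}\|k\|$. A Neumann series removes it. Properties (b) and (c) hold because the controls concerned vanish before this last correction. ∎

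### E.3 Realizing the controls by entries of $E$

We add to $E$ a symmetric matrix $E'$ with entries

$$E'_{o,a}=c_a,\qquad E'_{q_{j,a},a'}=\frac{\eta^j_{a'a}}{\varepsilon_{j,a}K},$$

for wired $a,a'$. We exclude the entries in which $a$ and $a'$ lie in one block of the parity of $j$, and those with $a=w_j$.

The unknowns are $c$, $\eta$, $\zeta=u-\xi$ with $\zeta(0)=0$, and the pairs $(\zeta_\ell,\nu)$ with $\zeta_\ell=\tilde\ell-\ell$. Since $\ell$ lies in a passive cell, the linearization at zero of the equations of Theorem 5 is

$$\dot\zeta=DF(\xi)\zeta+E'\xi+k, \tag{7}$$

$$\dot\zeta_\ell=DF(\xi)\zeta_\ell+E'\ell-d\theta[\zeta]B\ell-\frac{\zeta^TB\ell}{\delta\|x\|^3}B\xi+\nu F(\xi)+k_\ell. \tag{8}$$

We show that, for right-hand sides of norm at most 1, this system has a moderate solution that is linear in them. Call a term *small* if its norm is a negligible multiple of $\|\eta\|$.

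**Equation (7).** By Lemma 2, the main part of $E'\xi$ due to $\eta$ is

$$\sum_j\mathrm{out}_j\;\eta^j\!\int\mathrm{in}_j\,\bar\xi\ +\ \text{small}.$$

Let $\hat\zeta$ be the response of the isolated amplifiers to the amplifier part of $E'\xi$. This forcing enters through $q$, so the main term of Lemma 2 does not act on it. Thus $\varepsilon_{j,a}\hat\zeta_{j,a}$ is small, and $\hat\zeta$ exerts a small force on the main coordinates.

The number $d\theta[\hat\zeta]$ is a polynomially weighted sum of products of coordinates of $\xi_{j,a}$ and $\hat\zeta_{j,a}$. Outside the pulse events of the parity of $j$, these are at most $K^{o(1)}\varepsilon_{j,a}$ and $K^{-1+o(1)}\|\eta\|/\varepsilon_{j,a}$ respectively. During a pulse $i\equiv j$, the first factor vanishes unless $a$ is in block $i$. The second is then at most $e^{-T}\|\eta\|$, because the entries with $a'$ in block $i$ are excluded. So $d\theta[\hat\zeta]$ is small.

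Consequently $\zeta-\hat\zeta$ must solve the reference problem with $m_j=\eta^j\int\mathrm{in}_j\bar\xi$. Its forcing is $k$, plus a small multiple of a regular term, plus the remaining terms in $c$. The added terms vanish before the first gluing interval.

**Equation (8).** In the same way, the main part of $E'\ell$ is $\sum_j\mathrm{out}_j\,\eta^j\int\mathrm{in}_j\bar\ell$ plus a small term. We again subtract the response $\hat\zeta_\ell$ of the isolated amplifiers, which exerts a small force on the main coordinates. By Lemma 12(a), the contribution of $\eta$ to $d\theta[\zeta]B\ell$ is a small multiple of a regular term.

The remaining terms in $\eta$ are the multiples of $B\xi$ with coefficients $d\theta[\hat\zeta_\ell]$ and $\zeta^TB\ell/(\delta\|x\|^3)$. Outside the pulse events, the amplifier parts of $\xi$ and $\ell/W$ are at most $\varepsilon_{j,a}$ times a tame factor. There these terms are small, by the bounds above and Lemma 12(a). Inside the pulse events they are only moderate multiples of $\|\eta\|$. But they lie in the active cell, so Lemma 12(c) applies.

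**Solving for $c$ and $\eta$.** Given trial values $(c,\eta)$, Lemma 12 returns the required controls $c'$ and $m_j$ for all problems. We define $\eta'$ as the parameter that produces these $m_j$.

- The $z_j$-coordinate of $\int\mathrm{in}_j\bar\xi$ is at least 1. So the reference control determines column $z_j$ of $\eta'^j$.
- In each cell that carries test solutions at pulse $j$, the vectors $\int\mathrm{in}_j\bar\ell/W(t_j)$ form a basis with tame inverse, by (6) and Section 5.1. So the test controls determine the columns of that cell.
- All other columns are set to zero.

The restrictions on the $m_j$ ensure that no excluded entry is used. The map $(c,\eta)\mapsto(c',\eta')$ is affine. For some moderate $L$, its constant term is at most $L$ and its linear part satisfies

$$\|c'\|\le e^{-\gamma T/7}(\|c\|+\|\eta\|),\qquad \|\eta'\|\le L\|c\|+\tfrac14\|\eta\|.$$

It is therefore a contraction for the norm $4L\|c\|+\|\eta\|$. Its fixed point gives a moderate right inverse for (7)–(8).

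### E.4 The nonlinear equations

Equip $\zeta$ and the $\zeta_\ell$ with the weighted $C^1$ norms. The equations of Theorem 5 have moderate second derivatives near zero, and their residual at zero is at most $e^{-\gamma T/3}$. Since $\gamma T/P^3\to\infty$, Newton's lemma gives an exact solution of norm at most $e^{-\gamma T/4}$. ∎

## F Proofs of the lower bound

**Lemma 6.** Within distance $e^{-d}$ of $u$, we have $DF\preceq R$ on the waits and $DF\preceq P^2$ on the events of the cycle. The higher derivatives of $F$ are polynomial. The cycle lasts at most $8T_j$. So the flow maps over parts of the cycle have first and second derivatives at most $\Lambda=e^{O(RT_j)}$. Below, the constant in $\Lambda$ may increase.

The functions $\hat\ell(t)=\tilde\ell(t)-\big(\int_{t_j-t_*}^t\nu\big)F(u(t))$ solve the linearized equation along $u$, and so does $F(u)$. They are at most $\Lambda$ at $\tau_j$. By the choice of the weights, their extensions to $\tau_{j+2}$ lie within $\Lambda e^{-\Gamma T_j/3}$ of a multiple of $F(u)$, with a coefficient at most $\Lambda$.

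At time $t_j-t_*$, project these solutions onto the slow eigenspace of the unperturbed matrix $DF(S_j^-)$. The projections form a basis with tame inverse. For the passive cells, this holds by Section 5.1. In block $j$, the vector $\dot\xi$ is aligned with the unstable direction, and $1/\|\dot\xi\|$ is tame by Lemma 3(a) applied to $\dot\xi$.

Take a linearized solution of norm 1 at $\tau_j$. Subtract a combination of the above solutions, with coefficients at most $\Lambda$, so that its slow projection vanishes at $t_j-t_*$. By Lemma 1(d), the cone where the slow projection is at most the complementary one is backward invariant on the wait. Inside that cone, norms decay at rate at least $\Gamma$. So the remainder is at most $\Lambda e^{-\Gamma T_j/3}$ from $t_j-t_*$ to the end of the cycle.

Hence the flow map of the cycle sends $u(\tau_j)+\zeta$ to

$$u(\tau_{j+2}+\alpha)+O\big(e^{-\Gamma T_j/4}\|\zeta\|+\Lambda\|\zeta\|^2\big),\qquad|\alpha|\le\Lambda\|\zeta\|.$$

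For $\|\zeta\|\le e^{-D_j}$, the error is $e^{-(2-o(1))D_j}$, since $R=\Gamma/d$. Shifting time by $-\alpha$ at most doubles it. As $D_{j+2}=1.44\,D_j$, the lemma follows. ∎

**Lemma 7.** Let $r$ collect the $u$-coordinates other than $o$. While $x_o\ge2$ we have $\theta\ge1/(2\delta)$. So the norm of the state decreases, and $E-\theta B\preceq-b_*/(4\delta)$ on $r$. The couplings between $o$ and $r$ are at most $d^{O(1)}e^{-2d}$. Hence

$$\dot x_o=-k_o(2-1/\|x\|)x_o+O(e^{-d}).$$

The coordinate $x_o$ thus reaches 4 after a time between $1/(4k_o)$ and $O(d/k_o)$. From then until $x_o=2$, we have $\|r\|\le e^{-d}$.

On this last stretch, use $-x_o$ as the time variable. On the ball $\|r\|\le e^{-d}$, the Jacobian of the equation for $r$ has symmetric part at most $-b_*/(40b_o)$. Therefore, when $x_o=2$, the trajectory and $u$ differ by at most $e^{-b_*T^2/20}$. Until $\tau_1$, this difference is multiplied by at most $e^{O(RT)}$, so it stays below $e^{-D_1}$. ∎

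**Theorem 8.** The entries of $B$ and their inverses are polynomial, and the spectrum of $I-\delta H$ lies in $[1/2,3]$. The two largest eigenvalues of $H$ are $2d+1+o(1)$ and $2d+o(1)$. Hence $X^TX$ has a polynomial condition number, and $1-s_2^2/s_1^2\ge\delta/2$.

By Lemmas 6 and 7 and the symmetry $u\mapsto-u$, every trajectory with $|x_o(0)|\ge8$ and initial norm at most $2^dd^{O(1)}$ follows $\pm u$ through all the cycles. This takes longer than $T_{d-2}\ge(6/5)^d$. At the end, the trajectory is exponentially close to some $\pm S_j^-$ with $j\le d$, so $f-\min f\ge\delta/4$ there. Since $f$ decreases along the flow, the same bound holds at all earlier times.

During the cycles, the trajectory is within $e^{-\gamma T/6}$ of $\pm\xi$, which vanishes in the cell of $y_{d+1}$. The minimizers lie in that cell up to the same error. This gives the bound on the cosine.

It remains to normalize. Replacing $(X,Y)$ by $(\alpha X,\beta Y)$ replaces $f(u)$ by $\beta^2f(\alpha u/\beta)$, and multiplies all times by $\alpha^{-2}$. Take $\alpha=1/\|X\|\le1$ and $\beta=\alpha\sqrt{b_o}/(8d)$. Then $|u_1|\ge1/d$ corresponds to $|x_o|\ge8$. Times in (1) are multiplied by the polynomial factor $1/(\alpha^2\delta)\ge1$, and the other bounds change by polynomial factors. Finally, a standard Gaussian vector has $|u_1|<1/d$ with probability at most $0.8/d$, and $\|u\|>2^d$ with probability at most $p4^{-d}$. ∎

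**Corollary 9.** The initial points form a compact set. Up to time $(6/5)^d$, their trajectories stay in a compact set that avoids the origin, near which $f$ is smooth. The proximal step moves an iterate by at most $h\lambda\sqrt p$. By the discrete Gronwall inequality, the iterates converge uniformly to the flow as $h,\lambda\to0$. The optimal value also converges to $\min f$. ∎
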